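# A Short Proof of the Duality Theorem for Almost Greedy Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dilworth, Kalton, Kutzarova, and Temlyakov proved that a quasi-greedy basis of a real Banach space is bidemocratic if and only if the basis and its dual are both almost greedy, or both partially greedy. We give a short, self-contained proof. The hardest implication is obtained by maximizing the product of $2m-1$ coordinates and looking at the middle one.

*AMS classification*: Primary, 46B15; Secondary, 41A65, 46B10.

*Key words and phrases*: Almost greedy bases, Bidemocratic bases, Duality, Lozanovskii factorization.

## 1. Introduction

Let $(e_n)$ be a seminormalized Schauder basis of a real Banach space $X$, with biorthogonal functionals $(e_n^*)$. The Thresholding Greedy Algorithm of Konyagin and Temlyakov [8] approximates a vector by the $m$ terms of its expansion whose coefficients are largest in modulus. Good behavior of this algorithm need not pass from $(e_n)$ to $(e_n^*)$.

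Dilworth, Kalton, Kutzarova, and Temlyakov [5] determined when it does. Their duality theorem [5, Theorem 5.4] says that, for a quasi-greedy basis, three conditions are equivalent: the basis is bidemocratic; the basis and its dual are almost greedy; the basis and its dual are partially greedy. (The definitions are recalled in Section 2.) We reprove this as Theorem 4.1.

The main difficulty is to get from the last condition to the first. In [5] one first shows that partially greedy bases are conservative, and that quasi-greedy bases satisfy a sign-change estimate and a truncation estimate. A duality argument then produces a nonempty convex set of functionals, on which a sum of squares is minimized. The minimizer is tested against a second functional, and the Cauchy–Schwarz inequality completes the proof. Albiac, Ansorena, Berasategui, Berná, and Lassalle [1, Theorem 2.4] later weakened the hypotheses while keeping this scheme. To our knowledge, theirs is the closest earlier work.

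Our argument uses none of these steps. Maximizing the product of the coordinates on an interval of length $2m-1$ gives a vector and a functional, both of bounded norm, whose coefficients are reciprocal up to the factor $2m-1$. Their $m$th largest coefficients therefore have product exactly $1/(2m-1)$. The definition of a partially greedy basis bounds each of these two coefficients directly, and multiplying the bounds gives bidemocracy.

The reciprocal pair is the classical factorization of Lozanovskii [9]. What we believe to be new is its use here, through the middle coefficient. The converse implication, in Section 3, is a compact arrangement of ideas from [5], [3], and [4]. The proof of Theorem 4.1 relies only on three lemmas, all proved below, and does not need the characterizations of almost greedy and partially greedy bases in [5]. We finish by deducing the duality results of [5] for greedy bases and for spaces of nontrivial type.

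For a finite set $A\subset\mathbf N$ we write
$$
1_A=\sum_{j\in A}e_j,\qquad 1_A^*=\sum_{j\in A}e_j^*,\qquad P_Ax=\sum_{j\in A}e_j^*(x)e_j,
$$
and we put $R_mx=x-P_{[1,m]}x$. Since $(e_n)$ is a Schauder basis,
$$
M=\sup\{\|P_I\|: I\text{ a finite interval}\}<\infty .
$$
The sequence $(e_n^*)$ is a seminormalized basis of its closed linear span $Y\subseteq X^*$. The coefficients of $x^*\in Y$ are the numbers $x^*(e_j)$, and the coordinate projections are given by the adjoints $P_A^*$. Properties of $(e_n^*)$ always refer to $Y$ with the norm of $X^*$.

## 2. Greedy Conditions and Two Lemmas

Given $x\in X$, list the indices by decreasing value of $|e_j^*(x)|$, resolving ties in favor of the smaller index. Let $A_m(x)$ be the set of the first $m$ indices, and let $a_m(x)$ be the modulus of the $m$th coefficient in this list. The greedy remainder is
$$
H_mx=x-P_{A_m(x)}x,\qquad H_0x=x .
$$
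We use the same symbols for vectors in $Y$.

The basis is

- *quasi-greedy* with constant $K$ if $\|H_mx\|\le K\|x\|$;
- *partially greedy* with constant $C$ if $\|H_mx\|\le C\|R_mx\|$;
- *almost greedy* with constant $C$ if $\|H_mx\|\le C\|x-P_Bx\|$ whenever $|B|\le m$;
- *greedy* with constant $C$ if $\|H_mx\|\le C\|x-z\|$ whenever $z$ has at most $m$ nonzero coefficients.

In each case the inequality is required for all $x$ and $m$. A greedy basis is almost greedy. An almost greedy basis is quasi-greedy (take $B=\emptyset$) and partially greedy (take $B=[1,m]$).

Put
$$
\varphi(m)=\sup_{|A|\le m}\|1_A\|,\qquad \varphi^*(m)=\sup_{|A|\le m}\|1_A^*\| .
$$
The basis is *bidemocratic* with constant $\Delta$ if $\varphi(m)\varphi^*(m)\le\Delta m$ for all $m$.

Our first lemma bounds the $m$th coefficient of a vector supported far to the right. The device of filling an initial interval with large coefficients comes from the proof of [5, Theorem 3.4]. Inequalities of this form are studied in [2] under the name of squeeze symmetry.

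**Lemma 2.1.** *Let $(e_n)$ be partially greedy with constant $C$. If $E\subset[1,N]$, $|E|\le m$, and $x$ has finite support contained in $(N,\infty)$, then*
$$
a_m(x)\,\|1_E\|\le C\|x\|. \tag{2.1}
$$

**Proof.** We may assume that $a_m(x)>0$. Let $k=|E|$, take $0<t<a_m(x)$ and $s>a_1(x)$, and set
$$
z_\pm=\pm t1_E+s1_{[1,N]\setminus E}+x .
$$
The $N$ largest coefficients of $z_\pm$ are the $N-k$ coefficients equal to $s$, followed by the $k$ largest coefficients of $x$. Thus
$$
H_Nz_\pm=\pm t1_E+H_kx,\qquad R_Nz_\pm=x,
$$
and so $2t\|1_E\|=\|H_Nz_+-H_Nz_-\|\le 2C\|x\|$. Now let $t\to a_m(x)$. ∎

The second lemma is a finite-dimensional form of Lozanovskii's factorization theorem [9]; see also [7]. We include the standard proof, which needs no unconditionality.

**Lemma 2.2.** *For any norm on $\mathbf R^n$ there is a vector $x$ with $\|x\|=1$, and with no zero coordinate, such that*
$$
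\left|\frac1n\sum_{j=1}^n\frac{y_j}{x_j}\right|\le\|y\|,\qquad y\in\mathbf R^n. \tag{2.2}
$$

**Proof.** Let $x$ maximize $\prod_j|x_j|$ on the unit sphere. The maximum is positive, and by homogeneity $\prod_j|w_j/x_j|\le\|w\|^n$ for every $w$. Taking $w=x+ty$ with $t>0$ gives
$$
\prod_{j=1}^n\left(1+t\,\frac{y_j}{x_j}\right)\le(1+t\|y\|)^n .
$$
Subtract $1$, divide by $t$, and let $t\to0$ to get $\sum_j y_j/x_j\le n\|y\|$. The same holds for $-y$. ∎

## 3. Consequences of Bidemocracy

A sum $\sum_{j\in A}\pm e_j$ is the difference of two vectors of the form $1_B$ with $B\subset A$. Hence, by convexity,
$$
\Big\|\sum_{j\in A}b_je_j\Big\|\le2\varphi(|A|)\max_{j\in A}|b_j|,\qquad
\Big\|\sum_{j\in A}b_je_j^*\Big\|\le2\varphi^*(|A|)\max_{j\in A}|b_j|. \tag{3.1}
$$
The following comparison is essentially [3, Proposition 5.7].

**Lemma 3.1.** *Let $(e_n)$ be bidemocratic with constant $\Delta$. Suppose that $x,y\in X$, that $|D|\le|E|<\infty$, and that $|e_i^*(x)|\le|e_j^*(y)|$ for all $i\in D$ and $j\in E$. Then*
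$$
\|P_Dx\|\le4\Delta\|y\|.
$$
*The same statement holds for the basis $(e_n^*)$ of $Y$.*

**Proof.** We may assume that $n=|E|\ge1$. Let $t=\min_{j\in E}|e_j^*(y)|$. By (3.1),
$$
\|P_Dx\|\le2t\varphi(n),\qquad nt\le\sum_{j\in E}|e_j^*(y)|\le2\varphi^*(n)\|y\| .
$$
Combining these gives the claim. For $(e_n^*)$, exchange the roles of $e_j$ and $e_j^*$, and of $\varphi$ and $\varphi^*$. ∎

The two identities in the next proof are those behind [5, Theorem 5.4] and [4, Theorem 1.12], respectively.

**Proposition 3.2.** *Let $(e_n)$ be quasi-greedy with constant $K$ and bidemocratic with constant $\Delta$. Then $(e_n)$ and $(e_n^*)$ are almost greedy, with constants $K+4\Delta$ and $K+12\Delta$, respectively.*

**Proof.** Let $x\in X$ and $x^*\in Y$, and put $A=A_m(x)$, $B=A_m(x^*)$. Then
$$
(H_mx^*)(x)=x^*(x-P_Bx)=x^*(H_mx)+(P^*_{A\setminus B}x^*)(x)-x^*(P_{B\setminus A}x).
$$
The sets $A\setminus B$ and $B\setminus A$ have the same size. The coefficients of $x$ on $A\setminus B$ dominate those on $B\setminus A$ in modulus, and the reverse is true of $x^*$. Lemma 3.1 therefore bounds each of the last two terms by $4\Delta\|x^*\|\|x\|$. Hence $(e_n^*)$ is quasi-greedy with constant $K+8\Delta$.

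Now keep $A=A_m(x)$ and let $B$ be any set with $|B|\le m$. Put $y=x-P_Bx$ and $k=|A\setminus B|\ge|B\setminus A|$. On $A\setminus B$ the vector $y$ agrees with $x$ and has its $k$ largest coefficients. Thus $H_ky=x-P_{A\cup B}x$, that is,
$$
H_mx=H_ky+P_{B\setminus A}x .
$$
Lemma 3.1, with $D=B\setminus A$ and $E=A\setminus B$, gives $\|H_mx\|\le(K+4\Delta)\|y\|$. The same argument applies in $Y$, with $K+8\Delta$ in place of $K$. ∎

## 4. The Duality Theorem

**Theorem 4.1** ([5, Theorem 5.4]). *For a quasi-greedy basis $(e_n)$ of $X$, the following conditions are equivalent:*

1. *$(e_n)$ is bidemocratic.*
2. *Both $(e_n)$ and $(e_n^*)$ are almost greedy.*
3. *Both $(e_n)$ and $(e_n^*)$ are partially greedy.*

*Moreover, if (3) holds with constants $C$ and $C^*$, then*
$$
\varphi(m)\varphi^*(m)\le MCC^*(2m-1),\qquad m\in\mathbf N. \tag{4.1}
$$

**Proof.** Proposition 3.2 shows that (1) implies (2), and (2) implies (3) by definition. It remains to derive (4.1) from (3).

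Let $E,F\subset[1,N]$ have at most $m$ elements each. Put $n=2m-1$ and $I=[N+1,N+n]$. Apply Lemma 2.2 to the span of $(e_j)_{j\in I}$ to obtain a unit vector $x=\sum_{j\in I}x_je_j$, and let
$$
x^*=\frac1n\sum_{j\in I}\frac{e_j^*}{x_j}.
$$
By (2.2), $|x^*(y)|=|x^*(P_Iy)|\le\|P_Iy\|$ for all $y\in X$, so $\|x^*\|\le M$.

Taking reciprocals reverses the order of the $2m-1$ numbers $|x_j|$, and so leaves the $m$th of them in the $m$th place. Hence
$$
a_m(x)\,a_m(x^*)=\frac1n .
$$
Lemma 2.1, applied to $(e_n)$ and to $(e_n^*)$, now yields
$$
\frac{\|1_E\|\,\|1_F^*\|}{n}=a_m(x)\|1_E\|\cdot a_m(x^*)\|1_F^*\|\le C\|x\|\cdot C^*\|x^*\|\le MCC^* .
$$
Since $N$, $E$, and $F$ were arbitrary, (4.1) follows. ∎

**Remark 4.2.** The constant $M$, which does not appear in the estimate of [5], can be avoided if truncation estimates are available. Let $(e_n,e_n^*)$ be any real biorthogonal system such that, for every finite $A$, $x\in X$, and $x^*\in Y$,
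$$
\min_{j\in A}|e_j^*(x)|\,\|1_A\|\le\Lambda\|x\|,\qquad \min_{j\in A}|x^*(e_j)|\,\|1_A^*\|\le\Lambda^*\|x^*\| .
$$
Such estimates hold when both sequences are truncation quasi-greedy [1, Lemma 2.3]. Given a set $I$ of size $n=2m-1$, apply Lemma 2.2 to the quotient norm
$$
\|u\|=\inf\{\|x\|:e_j^*(x)=u_j\text{ for } j\in I\},\qquad u\in\mathbf R^I .
$$
We obtain a unit vector $u$ for which $\|n^{-1}\sum_{j\in I}e_j^*/u_j\|\le1$. If $A$ and $B$ index the $m$ largest and the $m$ smallest of the $|u_j|$, the same multiplication gives
$$
\|1_A\|\,\|1_B^*\|\le\Lambda\Lambda^*(2m-1).
$$
Suppose also that both sequences are partially democratic in the sense of [1], with constants $\Gamma$ and $\Gamma^*$. Given $E$ and $F$ of size at most $m$, placing $I$ far enough to the right then ensures $\|1_E\|\le\Gamma\|1_A\|$ and $\|1_F^*\|\le\Gamma^*\|1_B^*\|$. So the system is bidemocratic, which recovers [1, Theorem 2.4] for real scalars.

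We close with the applications made in [5]. Here we quote two classical results: greedy bases are unconditional [8], and a space with an unconditional basis that contains neither $c_0$ nor $\ell_1$ is reflexive [6].

**Corollary 4.3.** *Let $(e_n)$ be greedy. Then $(e_n^*)$ is a greedy basis of $Y$ if and only if $(e_n)$ is bidemocratic.*

**Proof.** By unconditionality, the projections $P_B$, and hence their adjoints, are uniformly bounded. If $z^*$ is supported on $B$, then $x^*-P_B^*x^*=(\mathrm{Id}-P_B^*)(x^*-z^*)$. So $(e_n^*)$ is greedy exactly when it is almost greedy, and Theorem 4.1 applies. ∎

Recall that $X$ has *nontrivial type* if there are $p>1$ and $T$ such that
$$
\operatorname*{Ave}_{\varepsilon_i=\pm1}\Big\|\sum_i\varepsilon_iy_i\Big\|\le T\Big(\sum_i\|y_i\|^p\Big)^{1/p}
$$
for all finite families $(y_i)$ in $X$. The *upper regularity property* of [5] is equivalent to the existence of $0<\beta<1$ and $L$ with
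$$
\varphi(n)\le L(n/k)^\beta\varphi(k),\qquad 1\le k\le n. \tag{4.2}
$$

**Corollary 4.4** ([5, Theorem 5.1 and Corollary 5.5]). *Let $(e_n)$ be almost greedy (resp., greedy), and suppose that (4.2) holds or that $X$ has nontrivial type. Then $(e_n^*)$ is an almost greedy (resp., greedy) basis of $Y$. If $(e_n)$ is greedy and $X$ has nontrivial type, then $Y=X^*$.*

**Proof.** Let $C$ be the almost greedy constant. We first show that
$$
a_m(x)\varphi(m)\le C^2\|x\|,\qquad x\in X. \tag{4.3}
$$
By passing to partial sums, we may assume that $x$ has finite support. Let $F$ be disjoint from that support, with $k=|F|\le m$, and let $0<t<a_m(x)$. The vectors $z_\pm=x\pm t1_F$ satisfy $H_kz_\pm=H_kx\pm t1_F$ and $z_\pm-P_Fz_\pm=x$. As in Lemma 2.1, it follows that
$$
a_m(x)\|1_F\|\le C\|x\|.
$$
Given $|E|\le m$, choose such an $F$ of size $m$ that is also disjoint from $E$. The same inequality, applied to the vector $1_F$ and the set $E$, gives $\|1_E\|\le C\|1_F\|$. This proves (4.3).

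The rest follows [5, Propositions 4.1 and 4.4]. Suppose that $X$ has nontrivial type and $k\le n$. Split $[1,n]$ into $r\le2n/k$ sets $B_i$ of size at most $k$. By (4.3), $\varphi(n)\le C^2\|\sum_i\varepsilon_i1_{B_i}\|$ for every choice of signs. Averaging gives $\varphi(n)\le C^2Tr^{1/p}\varphi(k)$, so (4.2) holds with $\beta=1/p$.

Thus (4.2) holds in either case. For $|F|\le n$ and $\|x\|\le1$ we obtain
$$
|1_F^*(x)|\le\sum_{k=1}^na_k(x)\le\sum_{k=1}^n\frac{C^2}{\varphi(k)}\le\frac{C^2L}{\varphi(n)}\sum_{k=1}^n\Big(\frac nk\Big)^\beta\le\frac{C^2L}{1-\beta}\cdot\frac{n}{\varphi(n)} .
$$
Hence $(e_n)$ is bidemocratic, and Theorem 4.1 and Corollary 4.3 apply. Finally, a space of nontrivial type contains neither $c_0$ nor $\ell_1$. If it has a greedy basis, it is therefore reflexive, and then $Y=X^*$. ∎
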